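# The Price of Soft Consistency: Sharp Worst-Case Limits on Saving Teacher Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Trajectory Models (CTM) (Kim et al., 2024) reduce the cost of distillation by running the teacher over part of a jump and letting a frozen student finish it. We determine how far this saving can go in the worst case over students, for the population squared loss and invertible, marginal-preserving teachers. Consider any rule that composes teacher steps and frozen student jumps into equally weighted targets, using at most a fraction $\lambda$ of the teacher steps of complete rollouts. As the time grid is refined, the best possible approximation factor at fixed points of exact refitting tends to $1/(2\lambda-1)$ for $\lambda>1/2$. It is infinite for $\lambda\le1/2$. At stationary points of gradient training, the best factor relative to the linearized student tends to $(1+\lambda)/(2\sqrt\lambda)$. A mixture of complete and short rollouts attains both limits. With a uniformly drawn intermediate time, both factors are infinite on fine grids and training can diverge. Finally, we allow any algorithm that makes $B\ge16D$ calls to an $N$-step, possibly discontinuous, black-box teacher. For affine students with $D$ parameters, the optimal factor is $\exp(\Theta(ND/B))$, up to a polynomial in $N$ and $D$.

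## 1 Introduction

Trajectory distillation trains a student to jump along the Probability Flow (PF) ODE of a diffusion teacher. *Global consistency* obtains each target by solving the ODE over the whole jump, which is expensive. *Local consistency*, used in Consistency Models (Song et al., 2023), takes one teacher step and leaves the rest to a frozen student. CTM interpolates between them with *soft consistency*, in which the teacher stops at a random intermediate time. Kim et al. (2024, Section 5.2 and Appendix C.3) report quality comparable to global consistency at twice the training speed.

Their convergence results assume that the loss is exactly zero, so they do not distinguish among these choices. The differences appear when the student is restricted and its own errors enter its targets. Could a better target save much more than half of the teacher's work, and at what cost in accuracy?

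This paper answers that question in the worst case over students, with squared loss and invertible teachers that preserve the diffusion marginals. Section 3 treats all equally weighted targets composed of teacher steps and frozen student jumps. It gives the exact fine-grid trade-off between teacher cost and accuracy. Optimal rules are asymptotically all-or-nothing: the teacher covers almost the whole jump or almost none of it. Section 4 shows that a uniform intermediate time can make the exact solution unstable, and gives a repair at identical cost.

Section 5 drops all restrictions on the training algorithm and counts teacher calls in total. For affine students and black-box teachers, saving a factor $S$ relative to one complete rollout per parameter costs a factor exponential in $S$. Proofs are in Appendix C.

## 2 Preliminary

Fix times $t_0<\dots<t_N$, and let $p_n$ be the diffusion marginal on $\mathbb R^d$ at time $t_n$. The teacher consists of steps $S_n$ from level $n$ to level $n-1$. Throughout, we assume:

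**(T)** Each $S_n$ is a bimeasurable bijection that pushes $p_n$ forward to $p_{n-1}$.

The exact PF ODE satisfies (T), for example, for Gaussian data, or for bounded data with $t_0>0$. The true jumps are $G_{n,m}=S_{m+1}\circ\dots\circ S_n$. A *student* is a family of measurable maps $F_{n,m}$ with $F_{m,m}=\mathrm{id}$.

We read the expectations in CTM's displayed loss as uniform. A training pair therefore has law
$$\nu(n,m)=\frac1{Nn},\qquad 0\le m<n\le N,$$
and its input is $x\sim p_n$. Write $h=n-m$ and $\ell=\mathbb E h=(N+3)/4$.

**Targets.** A *recipe* for $(n,m)$ divides the passage from $n$ to $m$ into consecutive pieces. Each piece is a teacher step or a jump of a frozen student $H$. Applying the pieces to $x$ gives the target $Y_H$. We exclude the vacuous recipe $Y_H=H_{n,m}(x)$.

A *rule* draws a recipe for each pair, independently of $x$. If $k$ is the number of teacher steps in the recipe, the rule's *budget* and *softness* are
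$$\lambda=\frac{\mathbb E k}{\ell},\qquad \sigma=\frac1\ell\,\mathbb E\,\frac{k(h-k)}{h}.$$
Soft consistency uses $Y_H=H_{n-k,m}(G_{n,n-k}(x))$. Local consistency is the case $k=1$, and global consistency is $k=h$. Recipes may also contain several student jumps, as in the halving targets of Salimans & Ho (2022) and Frans et al. (2025).

**Loss and error.** As in CTM, the frozen student transports predictions to the last level. With squared Euclidean distance, the loss is
$$\mathcal L(F;H)=\mathbb E\,\big|H_{m,0}(F_{n,m}(x))-H_{m,0}(Y_H)\big|^2.\tag{1}$$
The error of $F$ is the field
$$e^F_{n,m}(x)=H_{m,0}(F_{n,m}(x))-H_{m,0}(G_{n,m}(x)),$$
with norm $\|e\|^2=\mathbb E|e_{n,m}(x)|^2$. Thus $\|e^F\|^2$ is CTM's global consistency loss. We consider only frozen students with $\|e^H\|<\infty$.

**Exact refitting.** A student $H$ is a *fixed point* in a class $\mathcal F\ni H$ if it minimizes $\mathcal L(\cdot\,;H)$ over $\mathcal F$. The factor $\alpha_{\rm fit}$ of a rule is the least $\alpha\ge1$ such that
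$$\|e^H\|\le\alpha\inf_{F\in\mathcal F}\|e^F\|$$
for every class and every fixed point.

**Gradient training.** Let $H=F_{\theta_0}$ belong to a parametric family for which $\theta\mapsto e^{F_\theta}$ has derivative $J$ at $\theta_0$ in the norm above. Call $H$ *stationary* if $\nabla_\theta\mathcal L(F_\theta;H)=0$ at $\theta_0$. The factor $\alpha_{\rm grad}$ is the least $\alpha\ge1$ such that
$$\|e^H\|\le\alpha\min_\Delta\|e^H+J\Delta\|$$
for every such family and stationary point. The minimum is the best error of the linearized student. For an affine error field, it is the best error in the family.

A factor is infinite if no such $\alpha$ exists. Both factors equal $1$ for global consistency.

## 3 The Frontier: Teacher Cost against Accuracy

### 3.1 A Lower Bound for Every Rule

**Theorem 1.** *Fix any teacher satisfying (T) and any rule, and put $\kappa=\lambda-\sigma/2\in(0,1]$. Then*
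$$\alpha_{\rm fit}\ge\frac1{(2\kappa-1)_+},\qquad \alpha_{\rm grad}\ge\frac{1+\kappa}{2\sqrt\kappa}.$$
*If $\kappa\le1/2$, some class containing the true jumps has a fixed point with nonzero error.*

The proof uses a student whose error on a jump of length $h$ is $\sqrt h$. Splitting a jump among several student calls cannot reduce this error. Only teacher steps reduce it, and they do so most efficiently when they cover the whole jump.

### 3.2 An Optimal Rule: Mixed Consistency

For $q\in(0,1]$ and $K\ge1$, define a soft consistency rule $\mathrm{Mix}(q,K)$ as follows.

- With probability $q$, run the teacher over the whole jump.
- Otherwise, draw $L$ from the geometric law on $\{1,2,\dots\}$ with mean $K$. Take $\min(L,h)$ teacher steps and finish with the frozen student.

**Theorem 2.** *Under (T), $\mathrm{Mix}(q,K)$ has budget at most $q+(1-q)K/\ell$. With $b=1+\frac{1-q}{2K-1}$, it satisfies*
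$$\alpha_{\rm fit}\le\frac1{(2q-1)_+},\qquad \alpha_{\rm grad}\le\frac{q+b}{2\sqrt{qb}}.$$

The geometric rollout is what gives the sharp constant. At $K=1$, the second bound is the classical contraction bound $1/\sqrt{1-(1-q)^2}$. Taking $K$ large improves it by a factor approaching $\sqrt2$ for small $q$.

**Corollary 3 (Exact frontier).** *Fix $\lambda\in(0,1)$ and assume (T) on each grid. As $N\to\infty$, the infima over rules with budget at most $\lambda$ satisfy*
$$\inf\alpha_{\rm fit}\to\frac1{(2\lambda-1)_+},\qquad \inf\alpha_{\rm grad}\to\frac{1+\lambda}{2\sqrt\lambda}.$$
*One sequence of mixed rules attains both limits. Every sequence that attains the second has $\sigma\to0$.*

| Budget $\lambda$ | $3/4$ | $1/2$ | $1/4$ | $1/10$ |
|---|---|---|---|---|
| Optimal $\alpha_{\rm fit}$ | $2$ | $\infty$ | $\infty$ | $\infty$ |
| Optimal $\alpha_{\rm grad}$ | $1.01$ | $1.06$ | $1.25$ | $1.74$ |

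A twofold saving is therefore exactly the threshold at which guarantees for exact refitting are lost. Stationary points tolerate larger savings, provided that the teacher steps are concentrated in complete rollouts.

## 4 Training with a Uniform Intermediate Time

The *uniform rule* is soft consistency with $k$ uniform on $\{1,\dots,h\}$. Its budget is $\frac12+\frac1{2\ell}$. We model gradient training with an exponential moving average target $\bar\theta$ by
$$\dot\theta=-\tfrac12\,\partial_\theta\mathcal L(F_\theta;F_{\bar\theta}),\qquad \dot{\bar\theta}=\eta(\theta-\bar\theta).\tag{2}$$
Call a one-parameter family *divergent* if $F_0=G$ but $|\theta|$ grows exponentially under (2), for every $\eta>0$ and every initialization $\theta=\bar\theta\ne0$.

**Theorem 4.** *Fix any teacher satisfying (T).*

*(a) For $N\ge15$, the uniform rule has $\alpha_{\rm fit}=\infty$.*

*(b) For $N\ge300$, it has $\alpha_{\rm grad}=\infty$ and admits a divergent family.*

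*(c) In continuous time, suppose that the teacher's flow is invertible. Let the teacher run from $t$ to $u$ and the student from $u$ to $s$, where $(s,u,t)$ has any law on $t_0\le s<u<t\le T$. Then there is a divergent family whose members all agree with the teacher on sufficiently short jumps.*

In (c), the student's denoiser does not depend on $\theta$, so CTM's auxiliary denoising loss contributes no gradient. Part (b) does not cover the grids of 18 and 40 times used in CTM's experiments.

The rule $\mathrm{Mix}(1/2,1)$ flips a fair coin between local and global consistency, and has exactly the budget of the uniform rule. By Theorem 2, it has $\alpha_{\rm grad}\le2/\sqrt3<1.16$ for every $N$.

## 5 Distillation with Arbitrary Algorithms

The budget $\lambda$ counts teacher steps per target. An algorithm could also use fewer targets, extrapolate them, remove the stop-gradient, or choose its inputs adaptively. To cover these options, we count all teacher calls.

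An instance now has known marginals $p_n$ and known read-out maps $\psi_m$, which replace $H_{m,0}$ in the definition of $e^F$. It also has a known family $(F_\theta)_{\theta\in\mathbb R^D}$ with finite errors, such that $\psi_m\circ F_{\theta,n,m}$ is affine in $\theta$. The teacher is unknown and satisfies (T). A call at $(n,x)$ returns $S_n(x)$.

Algorithms may be randomized, adaptive and computationally unbounded, and may output any student $\hat F$. Let $\alpha^*(N,D,B)$ be the infimum of $\alpha\ge1$ for which some algorithm with at most $B$ calls achieves
$$\|e^{\hat F}\|\le\alpha\min_\theta\|e^{F_\theta}\|$$
with probability at least $2/3$ on every instance.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for $N\ge4$ and $B\ge16D$,*
$$c\,e^{cND/B}\le\alpha^*(N,D,B)\le C\,(DN^2)^{3/2}\,e^{CND/B}.$$
*The lower bound holds for one-dimensional Gaussian data and discontinuous teachers whose steps are arbitrarily close, uniformly, to those of the exact PF ODE. The upper bound uses $16D$ adaptively chosen soft consistency residuals.*

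For large $N$, a constant factor thus requires $\Omega(ND)$ calls, the order of cost of $D$ complete rollouts. Once $ND/B$ exceeds a sufficiently large multiple of $\log(ND)$, we have $\log\alpha^*=\Theta(ND/B)$.

## 6 Conclusion

For targets composed of teacher steps and student jumps, the fine-grid trade-off between cost and worst-case accuracy has a closed form. Soft consistency contains asymptotically optimal rules, but the uniform rule is far from optimal. Our guarantees for mixed rules concern fixed and stationary points, and do not assert that a neural network converges to one. The lower bounds use constructed students and do not predict the FID of a particular architecture. CTM's adversarial loss is outside the analysis.

## A Related Works

**Consistency training.** Song et al. (2023) and Kim et al. (2024) prove accuracy at zero loss. Geng et al. (2024) discuss the accumulation of local errors. Shen et al. (2026) and Nath et al. (2026) establish convergence of stop-gradient flow map training in function space. Our question concerns restricted students and the best rule at a given teacher budget.

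**Temporal-difference learning.** Wang, Geng & Li (2024) interpret consistency distillation as temporal-difference learning, and we use that viewpoint. The contraction argument behind the case $K=1$ of Theorem 2 goes back to Tsitsiklis & Van Roy (1997). The closest lower bounds are those of Mou et al. (2020) and Amortila et al. (2023), who find optimal approximation factors for given observation models. Duan & Wainwright (2022) analyze multi-step methods under misspecification, and Daley et al. (2024) average rollout lengths to reduce variance. Corollary 3 optimizes over the target rule itself under a cost constraint.

Divergence caused by unbalanced bootstrapping is a known phenomenon (Baird, 1995; Mahmood et al., 2015). Theorem 4 shows that it occurs in the CTM loss with an exact teacher. The ratio used in the gradient bounds is the secant of Gustafson's (1968) operator angle, and the two-eigenvector test comes from the Kantorovich inequality.

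**Query complexity.** Xun & Price (2026) bound the score queries needed to draw a sample, whereas Theorem 5 concerns learning the jumps. Wang, Foster & Kakade (2021) exhibit error amplification exponential in the horizon with offline data. Here the queries are adaptive and the marginals are preserved. Our algorithm combines importance sampling, as in active regression (Chen & Price, 2019), with the determinant argument used for linear bandits (Abbasi-Yadkori et al., 2011).

## B Further Insights on the Frontier

### B.1 Other Distances

Theorem 2 holds with the same proof for squared distances between fixed features. The barrier at one half holds for much more general losses.

**Proposition 6.** *Assume (T), and replace the squared distance in (1) by a symmetric function $\rho\ge0$ with $\rho(z,z)=0$. Let $R$ be a measurable map with $0<\mathbb E_{p_0}\rho(z,Rz)<\infty$. Every rule with $\lambda\le1/2$ has a fixed point $H$ in the class $\{G,H\}$ whose one-step generator is $R\circ G_{N,0}$.*

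### B.2 Importance Weighting

One can implement a rule by sampling pairs and recipes from another law $\mu'$ and correcting with importance weights $w$. The teacher work per effective sample is then $\mathbb E_{\mu'}[k]\,\mathbb E_{\mu'}[w^2]$. By Cauchy–Schwarz, this is at least $(\mathbb E\sqrt k)^2$. When $k\ge1$, equality is attained with $w\propto\sqrt k$. The corresponding budget relative to global consistency is
$$\omega=\big(\mathbb E\sqrt k\,/\,\mathbb E\sqrt h\big)^2.$$

**Proposition 7.** *Theorem 1 holds with $\sqrt\omega$ in place of $\kappa$. Both limits in Corollary 3 hold when the budget constraint is replaced by $\omega\le\lambda^2$.*

Importance weighting therefore moves the refitting barrier from a twofold to a fourfold saving.

## C Proofs

### C.1 Translated Students

Write $\Phi_n=G_{n,0}$ and fix a unit vector $\mathbf u$. For a real array $v(n,m)$ with $v(m,m)=0$, define
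$$F^v_{n,m}(x)=\Phi_m^{-1}\big(\Phi_n(x)+v(n,m)\mathbf u\big).$$
Give these arrays the inner product of $L^2(\nu)$. Let $\Sigma v$ be the sum of $v$ over the student pieces of a recipe. Set $(Pv)(n,m)=\mathbb E[\Sigma v\mid n,m]$ and $A=I-P$.

**Lemma 8.** *If the frozen student is $F^v$, then $\|e^{F^w}\|=\|w\|$ and*
$$\mathcal L(F^w;F^v)=\|w\|^2-2\langle w,Pv\rangle+\mathbb E(\Sigma v)^2.\tag{3}$$

*Proof.* Use the coordinate $z=\Phi_n(x)$ at each level $n$. Teacher steps fix $z$, and student jumps translate it. The transported prediction, target and true jump equal $z+v(m,0)\mathbf u$ plus $w(n,m)\mathbf u$, $(\Sigma v)\mathbf u$ and $0$, respectively. Subtracting and squaring gives both claims. ∎

### C.2 Proof of Theorem 1

Pairs with $h=1$ require a teacher step, so $\lambda>0$. Since $0\le\sigma\le\lambda\le1$, we have $\kappa\in(0,1]$.

Take $v(n,m)=\sqrt h$. The student pieces have total length $h-k$, so $\Sigma v\ge\sqrt{h-k}$. Apply $\sqrt{1-\xi}\ge(1-\xi)(1+\xi/2)$ with $\xi=k/h$ to obtain
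$$\langle v,Pv\rangle\ge\mathbb E\sqrt{h(h-k)}\ge\ell\Big(1-\lambda+\frac\sigma2\Big)=(1-\kappa)\|v\|^2.\tag{4}$$

**Exact refitting.** Let $\beta=(2\kappa-1)_+$. By (3) and (4),
$$\mathcal L(F^{-\beta v};F^v)-\mathcal L(F^v;F^v)\ge(1+\beta)(\beta+1-2\kappa)\|v\|^2\ge0.$$
Thus $F^v$ is a fixed point in $\{F^v,F^{-\beta v}\}$. Its error is $\|v\|$, and the other student has error $\beta\|v\|$. When $\beta=0$, that student is $G$.

**Gradient training.** Let $a$ and $b$ be the smallest and largest eigenvalues of $(A+A^*)/2$. Inequality (4) gives $a\le\kappa$. The indicator $w$ of a single pair has $\langle w,Pw\rangle=0$, because the vacuous recipe is excluded. Hence $b\ge1$. If $a=b$, then $\kappa=1$ and there is nothing to prove. Otherwise, let $f_a,f_b$ be orthonormal eigenvectors for $a,b$.

If $a\le0$, some nonzero combination $f$ of them has $\langle f,Af\rangle=0$. By (3), the family $F^{(1-\theta)f}$ is stationary at $\theta=0$. Its error field is affine and vanishes at $\theta=1$, so $\alpha_{\rm grad}=\infty$.

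If $a>0$, take $f=\sqrt b\,f_a\pm\sqrt a\,f_b$. Then $\|f\|^2=a+b$ and $\langle f,Af\rangle=2ab$. For at least one sign,
$$\|Af\|^2\ge b\|Af_a\|^2+a\|Af_b\|^2\ge ab(a+b).$$
Let $g$ be the orthogonal projection of $f$ onto the line spanned by $Af$. Since $\langle g-f,Af\rangle=0$, the family $F^{f+\theta(g-f)}$ is stationary at $\theta=0$. Comparison with $\theta=1$ yields
$$\alpha_{\rm grad}\ge\frac{\|f\|}{\|g\|}=\frac{\|f\|\,\|Af\|}{\langle f,Af\rangle}\ge\frac{a+b}{2\sqrt{ab}}\ge\frac{1+\kappa}{2\sqrt\kappa}.$$
The last inequality uses $b/a\ge1/\kappa\ge1$. ∎

### C.3 Proofs of Theorem 2 and Corollary 3

The budget bound follows from $\mathbb Ek\le q\ell+(1-q)K$.

On square-integrable fields, with the convention $e_{m,m}=0$, define
$$(Ue)_{n,m}(x)=e_{n-1,m}(S_n(x)).$$
The teacher preserves the marginals and $\nu(n,m)$ decreases in $n$, so $\|U\|\le1$.

The residual in (1), for a soft consistency target with $k$ teacher steps, is $e^F_{n,m}(x)-(U^ke^H)_{n,m}(x)$. The second term vanishes whenever $k\ge h$. Put $r=1-1/K$ and
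$$Q=(1-r)U(I-rU)^{-1},\qquad P=(1-q)Q,\qquad A=I-P.$$
The operator $Q$ is the average of $U^L$, so $\|P\|\le1-q$. Writing $e=e^H$, we have
$$\mathcal L(F;H)=\|e^F-Pe\|^2+\text{a finite constant depending on }H.\tag{5}$$

**Exact refitting.** At a fixed point, $\|e-Pe\|\le\|e^F-Pe\|$ for every $F$ in the class with finite error. Hence $\|e\|\le\|e^F\|+2(1-q)\|e\|$, which proves the first bound.

**Gradient training.** For every field $f$,
$$\|(I-rU)f\|^2-\|(U-rI)f\|^2=(1-r^2)\big(\|f\|^2-\|Uf\|^2\big)\ge0.$$
Thus $W=(U-rI)(I-rU)^{-1}$ has norm at most $1$. Since $Q=(rI+W)/(1+r)$,
$$A=\frac{b+q}2\,I-\frac{b-q}2\,W.$$
Squaring $\|Ae-\frac{b+q}2e\|\le\frac{b-q}2\|e\|$ gives
$$(q+b)\langle e,Ae\rangle\ge\|Ae\|^2+qb\|e\|^2\ge2\sqrt{qb}\,\|Ae\|\,\|e\|.$$
At a stationary point, (5) gives $\langle J\Delta,Ae\rangle=0$ for all $\Delta$. Therefore $\langle e,Ae\rangle\le\|e+J\Delta\|\,\|Ae\|$. If $e\ne0$, then $\|Ae\|\ge q\|e\|>0$, and dividing by $\|Ae\|$ proves the second bound. ∎

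For Corollary 3, take $K=\sqrt\ell$ and $q=\lambda-\ell^{-1/2}$ for large $N$. The budget is at most $\lambda$, while $q\to\lambda$ and $b\to1$. Theorem 1 supplies matching lower bounds, since every admissible rule has $\kappa\le\lambda-\sigma/2$. The function $(1+\kappa)/(2\sqrt\kappa)$ is strictly decreasing on $(0,1]$, so attaining the second limit forces $\sigma\to0$. ∎

### C.4 Proof of Theorem 4

**(a)** Let $v(n,m)=\mathbf 1\{m=0\}$ for $n>m$. Then $(Pv)(n,0)=1-1/n$, and (3) gives
$$\mathcal L(G;F^v)-\mathcal L(F^v;F^v)=\frac1N\sum_{n=1}^N\Big(\frac1n-\frac2{n^2}\Big).$$
This is positive for $N\ge15$, since $\sum_{n\le15}1/n>3.31>\pi^2/3$. Thus $F^v$ is a fixed point in $\{G,F^v\}$.

**A criterion for divergence.** Suppose that $M=\|v\|^2$ is smaller than $M'=\langle v,Pv\rangle$. For the family $F^{\theta v}$, system (2) is linear with matrix
$$\begin{pmatrix}-M&M'\\ \eta&-\eta\end{pmatrix}.$$
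Its determinant is negative, so it has one negative eigenvalue and one eigenvalue $\mu>0$. The left and right eigenvectors for $\mu$ are $(\eta,M+\mu)$ and $(\mu+\eta,\eta)$. Both have positive entries, so $|\theta|$ grows exponentially from every $\theta=\bar\theta\ne0$. It therefore suffices to find $v$ with $\langle v,Av\rangle<0$.

**(b)** Set $m=N-100$ and $v(m+j,m)=j^{-1/2}$ for $1\le j\le100$, with $v=0$ elsewhere. The trapezoid inequality for convex functions gives
$$\sum_{i=1}^{j-1}i^{-1/2}\ge2\sqrt j-\frac32-\frac1{2\sqrt j}.$$
At the pair $(m+j,m)$, the value of $Pv$ is this sum divided by $j$. Hence
$$v\cdot Av\le\beta_j:=-j^{-1}+\tfrac32j^{-3/2}+\tfrac12j^{-2}.$$
The numbers $\beta_1,\beta_2,\beta_3$ are positive and sum to less than $1.17$. All later ones are negative. Integral comparison, using midpoints for the last two terms, gives
$$-\sum_{j=4}^{100}\beta_j\ge\log\frac{101}4-3\big(3.5^{-1/2}-100.5^{-1/2}\big)-\frac17>1.78.$$
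Consequently, for $N\ge300$,
$$N\langle v,Av\rangle\le\frac{1.17}{N-99}-\frac{1.78}N<0.$$
This gives divergence. The case $a\le0$ in Section C.2 gives $\alpha_{\rm grad}=\infty$.

**(c)** Lemma 8 and the criterion hold unchanged for continuous times. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let
$$v(t,s)=\chi\big((t-s)/\delta\big)\,(2-t/T).$$
As $\delta\to0$, dominated convergence gives
$$\mathbb E\big[v(t,s)(v(t,s)-v(u,s))\big]\to\mathbb E\Big[\Big(2-\frac tT\Big)\frac{u-t}T\Big]<0.$$
For small $\delta$, the family $F^{\theta v}$ is therefore divergent. It equals $G$ whenever $t-s\le\delta$. ∎

### C.5 Proof of Theorem 5: Lower Bound

We hide one bit in each of $D$ regions. Almost every complete trajectory in a region is affected by its bit, but a single call rarely reveals it.

**Coordinates.** Take standard Gaussian data and $\psi_m(x)=x/\sqrt{1+t_m^2}$. In the coordinate $z=\psi_m(x)$, every marginal is standard Gaussian and the exact PF ODE is the identity.

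Parametrize the interquartile interval by $w\in[0,1)$, so that the Gaussian distribution function at $z$ equals $1/4+w/2$. Conditionally on this interval, $w$ is uniform, and $1\le dz/dw\le2$. All maps below are the identity in $z$ outside the interval.

Let $M=\lfloor N/4\rfloor$ and $K=\lceil40B/D\rceil$, and choose an integer $\Lambda\ge e^{M/(2K)}$. Expand $w$ in mixed radix with the following digits, from most to least significant:

1. a padding digit in base $\Lambda$;
2. a region index $i$, taking $D$ values;
3. a visible bit $b$;
4. another padding digit in base $\Lambda$;
5. a hidden bit $y$;
6. labels $a_{M+1},\dots,a_{2M}\in\{0,\dots,K-1\}$.

These digits are independent and uniform. The remainder of the expansion is never changed. Flipping $b$ moves $w$ by $\delta=1/(2D\Lambda)$, while changing $y$ and the labels moves it by less than $\delta/\Lambda$.

**Teacher.** Draw a uniform secret $s\in\{0,1\}^D$ and independent uniform permutations $\pi_{i,j}$ of the label set. Call a point *alive at level $n$* if all its labels $a_j$ with $j>n$ are nonzero.

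- Step $j\in\{M+1,\dots,2M\}$ replaces $a_j$ by $\pi_{i,j}(a_j)$. If the point was alive at level $j$ and the new label is $0$, the step also replaces $y$ by $y\oplus s_i$.
- Step $M$ replaces $b$ by $b\oplus y$.
- All other steps are the identity in $z$.

Each step permutes digit strings, so (T) holds. Each moves $z$ by at most $2\delta$, which tends to $0$ as $\Lambda\to\infty$.

**Students.** For $\theta\in\{0,1\}^D$ and $m<M\le n$, let $F_{\theta,n,m}$ change only the visible bit, to
$$b\oplus y\oplus\big(\theta_i\,\mathbf 1\{\text{alive at level }n\}\big).$$
On other pairs, let it be the identity in $z$. The output in region $i$ depends only on $\theta_i$, so the family extends affinely to $\mathbb R^D$. It does not depend on the secret or the permutations.

The teacher adds $s_i$ at most once along a trajectory. Thus $F_s$ can have the wrong visible bit only if the point is alive at level $n$ and remains alive down to level $M$. Within the interquartile interval, this has probability $(1-1/K)^M$. It follows that
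$$\|e^{F_s}\|\le2\delta e^{-M/(2K)}+2\delta/\Lambda\le\varepsilon:=4\delta e^{-M/(2K)}.\tag{6}$$

Pairs with $m<M$ and $n\ge2M$ have $\nu$-probability at least $1/16$, and all points in the interval start alive there. Hence, for binary $\theta,\theta'$,
$$\|e^{F_\theta}-e^{F_{\theta'}}\|^2\ge\frac{\delta^2}{32D}\,\mathrm{Ham}(\theta,\theta'),\tag{7}$$
where $\mathrm{Ham}$ is the Hamming distance.

**Information in $B$ calls.** A call at a label step $j$ in region $i$ is a *hit* if $\pi_{i,j}(a_j)=0$. Until the first hit at $(i,j)$, the label $\pi_{i,j}^{-1}(0)$ is conditionally uniform among the untried labels. A call preceded by fewer than $K/2$ calls at $(i,j)$ is therefore a first hit with conditional probability at most $2/K$. Also, at most $2B/K$ pairs $(i,j)$ receive $K/2$ or more calls. The expected number of regions with a hit is thus at most $4B/K\le D/10$.

If region $i$ has no hit, flipping $s_i$ leaves the entire run unchanged. Every estimate $\hat s$ therefore satisfies
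$$\mathbb E\,\mathrm{Ham}(\hat s,s)\ge\tfrac12(D-D/10)=0.45D.\tag{8}$$

Suppose that an algorithm achieves a factor $\alpha$ with $\alpha+1\le e^{M/(2K)}/144$. Choose the binary $\hat s$ minimizing $\|e^{\hat F}-e^{F_{\hat s}}\|$. This distance can be computed without the teacher. On success, (6) gives
$$\|e^{F_{\hat s}}-e^{F_s}\|\le2(\alpha+1)\varepsilon\le\delta/18.$$
By (7), the Hamming error is then below $D/10$. Its expectation is at most $\frac23\cdot\frac D{10}+\frac D3=0.4D$, contradicting (8).

Finally, $\alpha\ge(\alpha+1)/2$, $M\ge N/8$ and $K\le41B/D$. Therefore
$$\alpha^*\ge\frac1{288}\exp\Big(\frac{ND}{656B}\Big).\qquad∎$$

### C.6 Proof of Theorem 5: Upper Bound

Write $f^\theta_{n,m}=\psi_m\circ F_{\theta,n,m}=f^0_{n,m}+\phi^\theta_{n,m}$, with $\phi^\theta$ linear in $\theta$ and $\phi^\theta_{m,m}=0$. Discard null directions, which only decreases $D$, and change basis so that $\|\phi^\theta\|=|\theta|$. If no direction remains, there is nothing to learn. Let $\theta^*$ minimize the error, and let $\varepsilon$ be that minimum.

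Write $|\cdot|_n$ for the $L^2(p_n)$ norm. Since $\nu\ge N^{-2}$, every field satisfies $|g_{n,m}|_n\le N\|g\|$. Set
$$K=\Big\lfloor\frac B{16D}\Big\rfloor,\qquad L=\Big\lceil\frac NK\Big\rceil,\qquad R=16^L+640DN^2.$$

**Algorithm.** Start with $V=R^{-2}I$ and repeat the following steps $16D$ times.

1. Let $u$ be a unit eigenvector for the smallest eigenvalue of $V$. Choose a pair with $|\phi^u_{n,m}|_n\ge1$, which exists because $\|\phi^u\|=1$.
2. Put $n'=\max(n-K,m)$. While $|\phi^u_{n',m}|_{n'}>\frac14|\phi^u_{n,m}|_n$, replace $n$ by $n'$ and recompute $n'$. Let $a=|\phi^u_{n,m}|_n$ at termination.
3. Draw $x$ with density $|\phi^u_{n,m}(x)|^2/a^2$ relative to $p_n$. Compute $x'=G_{n,n'}(x)$ with at most $K$ calls.
4. With $\xi=a\,\phi^u_{n,m}(x)/|\phi^u_{n,m}(x)|^2$, record the affine function
$$\rho(\theta)=\big\langle\xi,\ f^\theta_{n,m}(x)-f^\theta_{n',m}(x')\big\rangle.$$
Let $z$ be its gradient, and add $zz^\top$ to $V$.

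Output $F_{\hat\theta}$, where $\hat\theta$ minimizes $\sum\rho(\theta)^2$ over the recorded functions. The algorithm makes at most $B$ calls.

**One round.** Step 2 makes at most $L-1$ replacements, because $\phi^u_{m,m}=0$. Hence $a\ge4^{1-L}$.

Condition on earlier rounds. The sampling density and (T) imply, for any function $g$,
$$\mathbb E\langle\xi,g(x)\rangle^2\le|g|_n^2,\qquad \mathbb E\langle\xi,g(x')\rangle^2\le|g|_{n'}^2.\tag{9}$$
Since $G_{n,m}(x)=G_{n',m}(x')$, we may replace $f^\theta$ by $e^{F_\theta}$ in the definition of $\rho$. Applying (9) to this error field and to each basis feature gives
$$\mathbb E\rho(\theta^*)^2\le4N^2\varepsilon^2,\qquad \mathbb E|z|^2\le4N^2D.$$
Moreover, $z\cdot u=a-\langle\xi,\phi^u_{n',m}(x')\rangle$. By (9) and Step 2, the second term has second moment at most $a^2/16$. Call the round *good* if $z\cdot u\ge a/2$. This has conditional probability at least $3/4$, and it implies $(z\cdot u)^2\ge4/R$.

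**All rounds.** The number of good rounds stochastically dominates $\mathrm{Bin}(16D,3/4)$. By Chebyshev's and Markov's inequalities, with probability at least $1-\frac1{27}-\frac2{10}>\frac23$, there are more than $3D$ good rounds and
$$\sum|z|^2\le640D^2N^2,\qquad \sum\rho(\theta^*)^2\le R\varepsilon^2.$$
Work on this event. The arithmetic–geometric mean inequality gives
$$\det(R^2V)\le(1+640DN^2R^2)^D\le R^{3D}.$$

Suppose that the final smallest eigenvalue of $V$ is at most $2R^{-2}$. Then this holds in every round. Each good round multiplies the determinant by
$$1+z^\top V^{-1}z\ge\tfrac12R^2(z\cdot u)^2\ge R,$$
and no round decreases it. Since $\det(R^2V)$ starts at $1$, this contradicts the determinant bound. Hence $\sum zz^\top\succeq R^{-2}I$.

Least squares is an orthogonal projection, so
$$R^{-2}|\hat\theta-\theta^*|^2\le\sum\big(z\cdot(\hat\theta-\theta^*)\big)^2\le\sum\rho(\theta^*)^2\le R\varepsilon^2.$$
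The output therefore has error at most $(1+R^{3/2})\varepsilon$. The claimed bound follows from $L\le1+32ND/B$. ∎

### C.7 Proof of Proposition 6

Let $A_j$ be the probability that $m<j\le n$, and let $B_j$ be the probability that the recipe calls $S_j$. Since $\sum_jA_j=\ell$ and $\sum_jB_j=\lambda\ell$, some $j$ has $B_j\le A_j/2$.

Set $H_{n,m}=\Phi_m^{-1}\circ R\circ\Phi_n$ if $m<j\le n$, and $H_{n,m}=G_{n,m}$ otherwise. On pairs that do not span step $j$, both students equal the target.

On the other pairs, put $z=\Phi_n(x)\sim p_0$. After transport, $G$ predicts $z$ and $H$ predicts $Rz$. The target is $z$ if the recipe calls $S_j$, and $Rz$ otherwise. With $\bar\rho=\mathbb E\rho(z,Rz)$, we obtain
$$\mathcal L(H;H)=B_j\bar\rho\le(A_j-B_j)\bar\rho=\mathcal L(G;H).\qquad∎$$

### C.8 Proof of Proposition 7

Take $v(n,m)=h^{1/4}$. Subadditivity gives
$$\langle v,Pv\rangle\ge\mathbb E\big[h^{1/4}(h-k)^{1/4}\big]\ge\mathbb E\sqrt{h-k}\ge\mathbb E(\sqrt h-\sqrt k)=(1-\sqrt\omega)\|v\|^2.$$
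This replaces (4), and the rest of Section C.2 is unchanged.

For the mixed rule, Jensen's inequality gives $\sqrt\omega\le q+\sqrt K/\mathbb E\sqrt h$. Also, $\mathbb E\sqrt h\ge\ell/\sqrt N\ge\sqrt N/4$. For large $N$, take $K=\sqrt N$ and $q=\lambda-4N^{-1/4}$. Then $\omega\le\lambda^2$, and Theorem 2 gives the matching limits. ∎
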